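# Greedy Algorithm for Structured Bandits with 0-1 Rewards: A Sharp Threshold for Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the greedy algorithm fails in a finite structured bandit with 0-1 rewards and a given amount of warm-up data. For Gaussian rewards, Slivkins, Xu and Zuo (2025) give a simple test: regret is linear exactly when the true reward function has a *decoy*. We show that 0-1 rewards have a phase transition. Suppose distinct candidate means of an arm differ by at least a small number $\Gamma$, and each arm has $N$ warm-up samples. If $N>1/\Gamma$, the decoy test is correct. If $N<1/\Gamma$, no computable test is correct: it is undecidable whether regret is bounded or linear. This includes the textbook case of one sample per arm. In that case, it is also PSPACE-complete to distinguish failure probability $0$ from failure probability at least $0.99$. Our results extend to the maximum-likelihood version of the algorithm.

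## 1 Introduction

The greedy algorithm (Greedy) fits a reward function to its data and plays the best arm of the fit. It describes a learner who cannot experiment, or a stream of self-interested users who will not. In a *structured* bandit the fit is restricted to a known class, so each reward can change the estimates of many arms.

Slivkins, Xu and Zuo (2025) identified what makes Greedy fail on a finite class. A *decoy* is a function that recommends a suboptimal arm and predicts that arm's mean correctly, so following its advice never refutes it. With Gaussian rewards and one warm-up sample per arm, they show that Greedy has linear regret if and only if a decoy exists.

A decoy is harmful only if Greedy can reach it. For Gaussian rewards this is automatic, since one sample per arm can imitate any reward function. A click or a purchase carries only one bit. With such rewards, the evidence for a decoy may have to be collected by Greedy itself, on arms that other functions recommend. This leads to our question: *with 0-1 rewards and a given warm-up, when can Greedy reach a decoy and stay there?*

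**Our Contributions.** Let $N$ be the number of warm-up samples per arm, and let distinct candidate means of any arm differ by at least $\Gamma$. The answer changes abruptly at $N=1/\Gamma$ (Section 3).

Above this threshold, every decoy traps Greedy with positive probability. Below it, for all $\Gamma$ under an absolute constant, deciding whether Greedy fails is equivalent to the halting problem. The hard instances are finite tables of rational numbers. They contain the true reward function, have unique best arms, and do not rely on tie-breaking. For maximum likelihood the threshold is the same, up to an additive constant.

We then study the failure probability (Section 4). It can be positive and yet smaller than any computable function of the input size. Rare events are not the only difficulty: with $N=1$, it is PSPACE-complete to tell whether Greedy never fails or fails with probability at least $0.99$. Section 5 gives a three-armed example in which a second warm-up sample turns success into failure.

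**Discussion.** Our results are consistent with those of Slivkins et al., who define failure as linear regret for *some* amount of warm-up data. We show that this quantifier is essential for 0-1 rewards, and determine how much data it requires.

The main difficulty is noise. Every finite reward sequence has positive probability. A reduction must therefore keep Greedy away from the decoy along *all* reward sequences whenever the simulated program runs forever. We arrange that a single unintended reward blocks the decoy permanently.

**Related Work.** The closest result for discrete rewards is the negative result of Slivkins et al. (2025) for general feedback. It shows that a decoy traps the maximum-likelihood algorithm given order $(\ln B/\Gamma_{\rm KL})^2\log|\mathcal F|$ samples per arm, where $B$ bounds likelihood ratios and $\Gamma_{\rm KL}$ is a gap in KL-divergence. For constant $B$ and means bounded away from $0$ and $1$, this can be of order $\Gamma^{-4}\log|\mathcal F|$. We reduce it to $1/\Gamma$, and show that no characterization is possible below that. Our trapping argument follows their plan of a misleading warm-up followed by concentration.

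Convergence of certainty-equivalent control to a parameter that fits the chosen actions goes back to Borkar and Varaiya (1979). Our Lemma 1 is a quantitative form of that fact. Banihashem et al. (2023) bound failure probabilities for unstructured 0-1 bandits. Karajgikar et al. (2026) give a checkable criterion for greedy maximum likelihood in partial monitoring. It concerns all outcome distributions at once, whereas we fix the instance.

Hanneke and Yang (2023) and Brukhim et al. (2025) give obstructions to characterizing which classes are learnable by *some* bandit algorithm. Our classes are finite and explicitly listed, and are learnable by standard methods.

Undecidability is known for constrained random walks (Gamarnik, 2002), and there are related results for learning dynamics in games (Andrade et al., 2023; Hirota, 2026). As in Gamarnik's work, we simulate counter machines. The noiseless core of our simulation repeatedly selects the smallest coordinate of a vector and adds a corresponding column. Such systems are known to be universal as the Waterfall Model (ais523, 2018). Our contribution is to realize one by regression on Bernoulli means and to control every deviation from the intended rewards.

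## 2 Preliminaries: structured bandits with 0-1 rewards

There are $K$ arms and a finite class $\mathcal F\subset(0,1)^K$ of at least two reward functions, each with a unique best arm. The true function $f^*\in\mathcal F$ has best arm $a^*$. Playing arm $a$ gives an independent Bernoulli reward with mean $f^*(a)$. An *instance* is a pair $(f^*,\mathcal F)$. In computational statements it is given as a table of rationals written in binary.

The *gap* of $\mathcal F$ is the smallest nonzero value of $|f(a)-f'(a)|$ over arms $a$ and $f,f'\in\mathcal F$. Following Slivkins et al., a function $d\in\mathcal F$ with best arm $a_d$ is a *decoy* if $d(a_d)=f^*(a_d)<f^*(a^*)$.

**The greedy algorithm.** The *warm-up* consists of $N\ge1$ samples of each arm. In each later round $t$, forming the *main stage*, the algorithm selects a function minimizing
$$L_t(f)=\sum_{s<t}\ell(f(a_s),r_s)$$
and plays its best arm. Ties are broken by a fixed order on $\mathcal F$. Greedy uses the square loss $\ell(p,r)=(p-r)^2$. GreedyMLE uses the log loss $\ell(p,r)=-r\ln p-(1-r)\ln(1-p)$. Regret is $R(t)=\sum_{s\le t}(f^*(a^*)-f^*(a_s))$.

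**Lemma 1.** *Let $\mathcal F$ have gap at least $\Gamma$, and let $\Lambda$ bound all losses $\ell(f(a),r)$. For $\delta\in(0,1)$, put $n_\delta=\lceil 2K\Lambda^2\Gamma^{-4}\ln(K|\mathcal F|/\delta)\rceil$. With probability at least $1-\delta$, either algorithm selects the same function in all rounds $t>K(N+n_\delta)$, and this function agrees with $f^*$ on the arm played.*

The proof is in Appendix A. Thus the algorithm almost surely settles on an arm $a_\infty$, and the settling time has finite mean. Define
$$p_{\rm fail}=\Pr[a_\infty\neq a^*].$$
Expected regret is bounded if $p_{\rm fail}=0$ (*success*) and linear otherwise (*failure*). Failure requires that a decoy is selected with positive probability. Moreover, $p_{\rm fail}$ can be computed to any additive accuracy by enumerating finite histories. Hence the failing instances are recursively enumerable.

**Notation.** Write $\bar\ell(p,y)=(1-y)\ell(p,0)+y\,\ell(p,1)$ for the average loss of $p$ on samples with mean $y$. Then
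$$\bar\ell(q,y)-\bar\ell(p,y)=\int_p^q(v-y)\,\omega(v)\,dv,\tag{2.1}$$
where $\omega(v)=2$ for the square loss and $\omega(v)=1/(v(1-v))$ for the log loss. For $p<q$, let $y(p,q)$ be the $\omega$-weighted mean of $[p,q]$. It increases in both arguments. The value $p$ fits strictly better than $q$ when $y<y(p,q)$, and strictly worse when $y>y(p,q)$.

## 3 Characterization for a given warm-up

**Theorem 2.** *There are absolute constants $\Gamma_0,C>0$ such that the following holds. Fix $N\ge1$ and a rational $\Gamma>0$, and consider instances with gap at least $\Gamma$.*

*(a) If $N>1/\Gamma$, then Greedy fails if and only if there is a decoy. The same holds for GreedyMLE.*

*(b) If $N<1/\Gamma$ and $\Gamma\le\Gamma_0$, then it is undecidable whether Greedy fails. More precisely, from any program one can compute an instance with exactly one decoy on which Greedy fails if and only if the program halts. This holds for every tie-breaking order. The same is true of GreedyMLE if $N<1/\Gamma-C$ and $\Gamma\le\Gamma_0$.*

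**Discussion.** Since failure is recursively enumerable, part (b) makes it many-one equivalent to the halting problem. Taking $N=1$ and a small fixed $\Gamma$ covers the usual initialization of both algorithms.

Together, the two parts show that more initial data can hurt. The instance built from a non-halting program has bounded regret with $N$ samples per arm. It has linear regret with any number of samples above $1/\Gamma$.

**Proof Sketch for Theorem 2(a).** On each arm, the empirical means for which the decoy's value is the best fit form an interval. This interval contains $0$ or $1$, or has length at least $\Gamma$. In either case it contains a multiple of $1/N$, so some warm-up makes the decoy the unique best fit. With positive probability, the empirical mean of the decoy arm then stays in its interval forever. See Appendix B.

**Proof Sketch for Theorem 2(b).** All means are small, and the intended rewards during the simulation are zeros. Each zero adds a fixed vector to the vector of losses. We use functions called *workers*, each recommending its own arm, which take the lead in turn and execute a counter program. Registers are stored as differences of losses. Once the program halts, the decoy gains steadily and eventually takes the lead.

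To handle noise, we add *safe* functions, which recommend $a^*$. All functions other than $f^*$ agree on $a^*$, so a safe function in the lead stops the simulation for good. On the current worker's arm, some safe function has a value below that worker's but above those of all other workers and the decoy.

An unintended reward of $1$ strengthens the current worker. However, it also moves this safe function ahead of the other workers and the decoy. A potential argument shows that they never catch up, whatever rewards follow.

Unintended rewards during the warm-up need safe functions with high values on many arms. These fit the intended zeros poorly, and need a compensating advantage that holds for *every* warm-up. Here we use $N<1/\Gamma$. There are then three $\Gamma$-separated values of which the middle one is never the best fit to $N$ samples. On auxiliary arms, we give the outer values to these safe functions and the middle value to all others. See Appendix C.

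## 4 The failure probability

For Gaussian rewards, Slivkins et al. state an explicit lower bound $e^{-O(K/\Gamma^2)}$ on the failure probability when a decoy exists. Below the threshold, no bound of this kind holds even among the failing instances.

**Theorem 3.** *The following holds for both Greedy and GreedyMLE.*

*(a) Fix $N$ and $\Gamma$ as in Theorem 2(b). There is no computable $\psi:\mathbb N\to\mathbb Q_{>0}$ such that every failing instance with gap at least $\Gamma$ and description length $n$ has $p_{\rm fail}\ge\psi(n)$.*

*(b) Let $N=1$, with no restriction on the gap. Distinguishing $p_{\rm fail}=0$ from $p_{\rm fail}\ge0.99$ is PSPACE-complete.*

**Proof Sketch.** Since $p_{\rm fail}$ can be approximated, a computable lower bound would decide failure. For part (b), we make the means in our construction exponentially small. The intended run is then the typical one for exponentially many rounds. Lemma 1 gives membership in PSPACE. See Appendix D.

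## 5 Example: a decoy that cannot be reached

Consider Greedy with three arms and four functions:
$$f^*=(0.95,\,0.9,\,0.5),\qquad d=(0.8,\,0.9,\,0.5),\qquad g_\pm=(0.8,\,0.7,\,0.5\pm0.2).$$
The function $d$ is a decoy with best arm 2. The other three recommend arm 1.

Let $N=1$. Whatever the sample of arm 3, one of $g_\pm$ fits it better than $d$ by $0.16$. The sample of arm 2 favors $d$ by at most $0.08$. So one of $g_\pm$ starts ahead of $d$. It stays ahead because they agree on arm 1. Greedy therefore never plays a suboptimal arm after the warm-up.

Let $N=2$. If the three arms return $(0,0)$, $(1,1)$ and $(0,1)$, then $d$ is the unique best fit. It remains so while the empirical mean of arm 2 exceeds $0.8$. This lasts forever with positive probability, so regret is linear.

## 6 Conclusions

With 0-1 rewards, decoys characterize the failure of Greedy once each arm has more than $1/\Gamma$ warm-up samples. With fewer than $1/\Gamma$ samples and small $\Gamma$, failure is undecidable.

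Our construction uses an unbounded number of arms and a small constant $\Gamma_0$, and we do not treat the boundary case $N=1/\Gamma$. It remains open whether failure is decidable for each fixed number of arms, or for particular structures such as discretized linear classes.

# APPENDICES

Throughout, the rewards of each arm are read in order from an independent i.i.d. tape.

## A Settling: Proof of Lemma 1

Let $Z_1,Z_2,\dots$ be i.i.d., with mean at least $\eta>0$ and values in an interval of length $2\Lambda$. By Hoeffding's lemma, $\exp(-2\eta\Lambda^{-2}\sum_{i\le n}Z_i)$ is a supermartingale. Ville's inequality gives
$$\Pr\Big[\exists n:\ \sum_{i\le n}Z_i\le-B\Big]\le e^{-2\eta B/\Lambda^2}.\tag{A.1}$$

Suppose $f(a)\ne f^*(a)$. By (2.1), the loss of $f$ on a sample of $a$ exceeds that of $f^*$ by at least $\Gamma^2$ in expectation. Subtract $\Gamma^2/2$ from each such difference and apply (A.1) with $B=\Lambda^2\Gamma^{-2}\ln(K|\mathcal F|/\delta)$. With probability at least $1-\delta$, for all such pairs $(f,a)$ and all $n$, the excess loss on the first $n$ samples is greater than $n\Gamma^2/2-B$.

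Assume this event. Once arm $a$ has $n_\delta$ samples, every $f$ with $f(a)\ne f^*(a)$ satisfies
$$L_t(f)-L_t(f^*)>n_\delta\Gamma^2/2-KB\ge0.$$
From then on, all minimizers agree with $f^*$ on $a$.

Within $Kn_\delta+1$ rounds of the main stage, the algorithm plays an arm $a$ that already has $n_\delta$ samples. Playing $a$ does not change loss differences among functions that agree with $f^*$ on $a$. So the set of minimizers, and hence the selected function, never changes again. ∎

## B Large warm-up: Proof of Theorem 2(a)

Without a decoy, success follows from Lemma 1. So let $d$ be a decoy, with best arm $a_d$.

Fix an arm $a$ and put $p=d(a)$. Let $I_a$ be the set of $y\in\mathbb R$ such that $\bar\ell(p,y)<\bar\ell(f(a),y)$ for all $f\in\mathcal F$ with $f(a)\ne p$. This is an open interval containing $p$. If the empirical mean of every arm $a$ lies in $I_a$, then $d$ is the unique minimizer.

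**Lemma 4.** *There are $y_a\in[0,1]$ and a compact interval $I_a'\subset I_a$ that contains $p$ and all the numbers $\lfloor ny_a+\frac12\rfloor/n$ with $n\ge N$.*

*Proof.* If no function has a value below $p$ on arm $a$, then $0\in I_a$ and we take $y_a=0$. If none has a value above $p$, we take $y_a=1$.

Otherwise $I_a$ contains the interval $\big(y(p-\Gamma,p),\,y(p,p+\Gamma)\big)$. Since $\omega$ is log-convex, the ratio $\omega(p+v)/\omega(p-\Gamma+v)$ is nondecreasing in $v\in[0,\Gamma]$. Comparing the means of the two weightings of $[0,\Gamma]$ gives
$$y(p,p+\Gamma)-p\ \ge\ y(p-\Gamma,p)-(p-\Gamma).$$
So this interval has length at least $\Gamma$. Let $y_a$ be its midpoint. The numbers in the statement are within $1/(2N)<\Gamma/2$ of $y_a$. ∎

Choose $\delta>0$ so that the $\delta$-neighborhood of $I'_{a_d}$ lies in $I_{a_d}$. Choose $n_1\ge N$ with $\sum_{n>n_1}2e^{-2n\delta^2}<1$. Write $\rho_1,\rho_2,\dots$ for the tape of $a_d$, and consider two events.

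- Each arm $a$ has $\lfloor Ny_a+\frac12\rfloor$ ones in the warm-up, and $\sum_{i\le n}\rho_i=\lfloor ny_{a_d}+\frac12\rfloor$ for $N\le n\le n_1$.
- For every $n>n_1$, we have $\big|\sum_{n_1<i\le n}(\rho_i-d(a_d))\big|<\delta n$.

The first event prescribes a feasible finite pattern, so it has positive probability. The second has positive probability by Hoeffding's inequality, because $d(a_d)=f^*(a_d)$. They are independent.

On their intersection, the mean of the first $n$ entries of the tape lies in $I'_{a_d}$ for $N\le n\le n_1$. For $n>n_1$, it is within $\delta$ of a convex combination of two points of $I'_{a_d}$. By induction, $d$ is selected throughout the main stage. ∎

## C Small warm-up: Proof of Theorem 2(b)

A *counter program* has finitely many states and finitely many registers, initially zero. Each non-halting state is of one of two kinds. It may have a single *increment* transition on some register. Or it may have a *zero* transition and a *decrement* transition on some register, taken according to whether that register is zero. The halting problem many-one reduces to the question of whether a counter program reaches its halting state (Minsky, 1967).

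We add an *idle* transition from the halting state to itself, so that every run is infinite.

### C.1 Weights

We treat both losses together by a change of variables. For a small rational $\varepsilon>0$, put

- $\varphi(w)=\varepsilon\sqrt w$ and $u=\varepsilon^2$ for the square loss;
- $\varphi(w)=1-(1-\varepsilon)^w$ and $u=-\ln(1-\varepsilon)$ for the log loss.

A function has *weight* $w$ on an arm if its value there is $\varphi(w)$. In both cases $\frac{d}{dw}\ell(\varphi(w),r)=u\,(1-r/\varphi(w))$. Therefore
$$\ell(\varphi(w),r)-\ell(\varphi(w'),r)=u\,(w-w')\,\big(1-r\,\sigma(w,w')\big),\tag{C.1}$$
where $\sigma(w,w')$ is the average of the decreasing function $1/\varphi$ between $w$ and $w'$.

Fix the constants
$$b=4225,\qquad A'=2016,\qquad A=3000,\qquad S=3696,\qquad H=4056.$$
The nine numbers $b$, $b\pm A'$, $b\pm A$, $b\pm S$, $b\pm H$ are perfect squares, so these weights give rational values under both losses. Put
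$$m_0=b+A,\qquad m=b+S,\qquad h=b+H,\qquad \mu=\varphi(m).$$
Note that $m-m_0=696$ and $h-m=360$.

Let $\theta=\sigma(m_0,m)-\sigma(m,h)$. As $\varepsilon\to0$, the function $\varepsilon/\varphi(w)$ tends to $w^{-1/2}$ or $w^{-1}$, uniformly on $[m_0,h]$. So $\varepsilon\theta$ has a positive limit. We can therefore fix a rational $\varepsilon_0$ such that all $\varepsilon\le\varepsilon_0$ satisfy
$$\theta\ge20,\qquad \mu\ge3\varepsilon,\qquad \mu+2\varepsilon\le\varphi(h)\le\tfrac14.$$

### C.2 The instance

The construction has four parameters:

- a rational $\varepsilon\le\varepsilon_0$;
- a rational $\gamma\in(0,\varepsilon]$;
- a weight $\nu\in(0,1]$ with $\varphi(\nu)$ rational;
- a triple of rationals $0<c_-<c<c_+\le\mu$ satisfying
$$\kappa:=\min_{k\in\{0,\dots,N\}}N\Big[\bar\ell\big(c,\tfrac kN\big)-\min\big\{\bar\ell\big(c_-,\tfrac kN\big),\,\bar\ell\big(c_+,\tfrac kN\big)\big\}\Big]>0.\tag{C.2}$$

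The integers $E,J$ and the weights $z_f$ used below are chosen at the end of this subsection.

**Functions.** For each transition $\tau$ there are four *workers* $(\tau,1),\dots,(\tau,4)$. There are two *sentinels* $s_{\rm odd},s_{\rm even}$, one *guard* for each pattern in $\{c_-,c_+\}^J$, and the functions $d$ and $f^*$. The *base functions* are the workers, the sentinels and $d$. The *safe functions* are the sentinels and guards.

The truth $f^*$ equals $d$, except that $f^*(a^*)=\mu+3\gamma$. We specify the other functions arm by arm.

**Working arms.** Each worker $j$ has an arm $a_j$. Put $\alpha(\tau)=A$ for a zero transition and $\alpha(\tau)=A'$ otherwise. Let $\tau$ lead from state $q$ to state $q'$. On the arm of $(\tau,k)$, that worker has weight $h=b+H$. Every other worker has weight $b$, with the following changes.

| Arm of | Changes to the weights of other workers |
|---|---|
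| $(\tau,1)$ | $-H$ for $(\tau,2)$. |
| $(\tau,2)$ | $-H$ for $(\tau,1)$ and $(\tau,3)$. If $\tau$ increments (decrements) a register, $+A$ ($-A$) for $(\tau',1)$, for every zero transition $\tau'$ on that register. |
| $(\tau,3)$ | $-H$ for $(\tau,4)$, and $+\alpha(\tau')$ for $(\tau',1)$, for every $\tau'$ leaving $q$. |
| $(\tau,4)$ | $-\alpha(\tau')$ for $(\tau',1)$, for every $\tau'$ leaving $q'$. |

No worker receives two changes in one row, because a zero transition changes no register.

On the arm of $(\tau,k)$, the sentinel whose parity matches $k$ has weight $m=b+S$, and the other has weight $b-S$. Guards have weight $m$. The function $d$ has weight $\nu$ on the four *idle arms*, which belong to the idle transition, and weight $b$ on the other working arms.

**Offset arms.** Each base function $f$ has $E$ offset arms of its own. On them, $f$ has weight $z_f\in[\frac12,\frac72]$, the other base functions have weight $b$, and guards have weight $m$.

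**Pattern arms.** There are $J$ pattern arms. Base functions have value $c$ on each. A guard has the values given by its pattern.

**The arms $a_d$ and $a^*$.** Workers and safe functions have value $\mu$ on $a_d$, while $d(a_d)=\mu+2\gamma$. All functions other than $f^*$ have value $\mu+\gamma$ on $a^*$.

Best arms are unique: worker $j$ recommends $a_j$, the function $d$ recommends $a_d$, and the safe functions and $f^*$ recommend $a^*$. The only decoy is $d$, since $f^*(a_j)\ne\varphi(h)$ for every worker $j$. Offset and pattern arms are never played in the main stage.

**Heights.** Let $f_0\notin\mathcal F$ be a reference function. It has weight $b$ on working and offset arms, value $c$ on pattern arms, value $\mu$ on $a_d$, and value $\mu+\gamma$ on $a^*$. Let $K_0$ be the number of working and offset arms. The *height* of $f$ in round $t$ is
$$X(f)=\frac{L_t(f)-L_t(f_0)}{u}-\lambda,\qquad\text{where }\ \lambda=NSK_0-\frac{J\kappa}{u}.$$
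The algorithm selects a function of minimum height.

A history is *quiet* if all its rewards on working and offset arms are zero. By (C.2), the best guard fits the pattern arms better than $f_0$ by at least $J\kappa$. This gives the following property.

> **(G)** After a quiet warm-up, the smallest height of a guard is at most $0$. It equals $0$ if the number of ones on every pattern arm attains the minimum in (C.2).

**Choice of offsets.** Define target heights $\xi(f)$ for base functions. Put $\xi(\tau,1)=-\alpha(\tau)$ if $\tau$ leaves the initial state. Put $\xi(s_{\rm even})=S$ and $\xi(d)=2+4N\gamma/\varepsilon^2$. All other targets are $0$.

Let $W(f)$ be the sum over working arms of the weight of $f$ minus $b$. After a quiet warm-up, and ignoring arm $a_d$, the height of a base function is
$$NW(f)+NE(z_f-b)-\lambda.\tag{C.3}$$

Take $E$ at least $2$, at least $2\kappa/u$, and at least $2\max_f(|\xi(f)|+|W(f)|)$. The quantity $b+\lambda/(NE)$ exceeds $b$ at $J=0$. It drops by a fixed positive amount, at most $\frac12$, with each increment of $J$. So we can compute a $J$ that puts it in $(\frac32,\frac52)$.

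The weight $z_f$ that makes (C.3) equal to $\xi(f)$ then lies in $[1,3]$. Move it by at most $1/(NE)$ so that $\varphi(z_f)$ is rational. Now (C.3) is within $1$ of $\xi(f)$.

Among base functions, arm $a_d$ affects only the height of $d$. For both losses and both rewards,
$$-4\gamma u/\varepsilon^2\le\ell(\mu+2\gamma,r)-\ell(\mu,r),\qquad|\ell(\mu+2\gamma,r)-\ell(\mu,r)|\le1.\tag{C.4}$$
For the log loss this uses $\ln(1+2\gamma/\mu)\le\gamma/\varepsilon$ and $u\ge\varepsilon$. Hence $X(d)\ge1$ after every quiet warm-up.

### C.3 Quiet histories follow the program

Let $\tau_1,\tau_2,\dots$ be the run of the program. The *schedule* is the sequence of workers $(\tau_1,1),\dots,(\tau_1,4),(\tau_2,1),\dots$.

**Lemma 5.** *In a quiet history, the workers selected so far form a prefix of the schedule. Let $j$ be the next worker in the schedule. Then:*

1. *$X(j)<0$, and all other workers and both sentinels are strictly higher than $j$.*
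2. *Every worker has height at least $-H-1$.*
3. *The sentinel with weight $m$ on $a_j$ has height at most $1$.*
4. *$X(d)\ge1$, provided that neither $a_d$ nor an idle arm has been played in the main stage.*

*Proof.* By (C.1), a zero on a working arm adds to each height the corresponding weight minus $b$. Plays of $a^*$ and $a_d$ leave the heights of workers and safe functions unchanged. Plays of $a^*$ also leave $X(d)$ unchanged. Item 4 follows.

The rounding errors in the initial heights are at most $1$ and never change. So we track *nominal* heights, started from $\xi$. We claim that whenever a transition is about to begin in state $q$,
$$X(\tau',1)=A\,x(\tau')-\alpha(\tau')\,\mathbf 1\{\tau'\text{ leaves }q\}\quad\text{for all }\tau',\tag{C.5}$$
and all other workers have height $0$. Here $x(\tau')$ is the content of the tested register if $\tau'$ is a zero transition, and $0$ otherwise. The claim holds initially.

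Assume the claim, and let $\tau$ be the transition that the program takes next. If $\tau$ is a zero transition, then $(\tau,1)$ has height $-A$ and all other workers have height at least $-A'$. Otherwise $(\tau,1)$ has height $-A'$ and all other workers have height at least $0$. In both cases $(\tau,1)$ is the lowest worker. The next four plays of working arms act as follows.

- The arm of $(\tau,1)$ raises that worker by $H$ and lowers $(\tau,2)$ to $-H$.
- The arm of $(\tau,2)$ undoes both changes, updates the register terms in (C.5), and lowers $(\tau,3)$ to $-H$.
- The arm of $(\tau,3)$ returns that worker to $0$, removes the indicator terms for $q$, and lowers $(\tau,4)$ to $-H$.
- The arm of $(\tau,4)$ returns that worker to $0$ and inserts the indicator terms for the new state.

After each of the first three plays, the next scheduled worker has height $-H$ and all other workers have height at least $-A$. After the fourth, the claim holds again.

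The nominal heights of $(s_{\rm odd},s_{\rm even})$ alternate between $(0,S)$ and $(S,0)$. The sentinel matching the next step is always at $0$.

Thus the next scheduled worker is always below the other workers and the sentinels by at least $A-A'>2$. Rounding cannot change this order, so no other worker can be selected. Items 1–3 follow. ∎

### C.4 Success: one unintended reward blocks the decoy

Call the workers and $d$ *players*. Fix a safe function $s$, and write $Y(i)=X(i)-X(s)$ for each player $i$. A player with $Y(i)>0$ cannot be selected.

Suppose $s$ has weight $m$ on the arm of a worker $j$. Every player $i\neq j$ has some weight $l_i\le m_0$ on $a_j$. Define the potential
$$\Phi_i=\frac{Y(i)}{m-l_i}+\frac{Y(j)}{h-m}.$$
By (C.1), a reward $r$ on $a_j$ changes $Y(j)$ by $(h-m)(1-r\sigma(m,h))$ and $Y(i)$ by $-(m-l_i)(1-r\sigma(l_i,m))$. So the changes satisfy
$$\Delta Y(j)\le h-m,\qquad \Delta\Phi_i=r\big(\sigma(l_i,m)-\sigma(m,h)\big)\ge r\theta.\tag{C.6}$$

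A history is *locked* if, for some safe $s$, one of the following holds.

- **(L1)** $Y(i)>0$ for every player $i$.
- **(L2)** There is a worker $j$ such that $s$ has weight $m$ on $a_j$, and every player $i\ne j$ has $Y(i)>0$ and $\Phi_i>1$.

**Lemma 6.** *In a locked history $d$ is not selected, and the next history is locked whatever the reward.*

*Proof.* Both conditions give $Y(d)>0$. If a safe function or $f^*$ is selected, then $a^*$ is played and no $Y(i)$ changes.

Otherwise (L2) holds and $j$ is selected, so $Y(j)\le0$. After the play, (C.6) gives $Y(j)\le h-m$ and $\Phi_i>1$ for all players $i\ne j$. These two inequalities imply $Y(i)>0$, so (L2) still holds. ∎

**Lemma 7.** *A history is locked in each of the following cases.*

*(i) It extends a quiet history by a reward $1$ on a working arm, and neither $a_d$ nor an idle arm was played earlier in the main stage.*

*(ii) It is a warm-up that is not quiet.*

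*Proof.* In both cases we use the following bound. If $Y\ge-H-2$ for all players, then
$$\Phi_i\ge-(H+2)\Big(\frac1{696}+\frac1{360}\Big)>-18.\tag{C.7}$$

(i) Let $a_j$ be the arm played, and let $s$ be the sentinel with weight $m$ on it. Before the play, $Y(j)\le0$, and (C.7) applies by Lemma 5. After the play, (C.6) gives $Y(j)\le h-m$ and $\Phi_i>\theta-18>1$ for all players $i\neq j$. Hence $Y(i)>0$, and (L2) holds.

(ii) Replace all ones on working and offset arms by zeros. By (G), some guard $s$ has height at most $0$ after this quiet warm-up. For this $s$ we have $Y(d)\ge1$, and (C.7) applies for every choice of worker $j$.

Now restore the ones one at a time. The guard has weight $m$ on all arms involved. By (C.1), restoring a one on an arm where player $i$ has weight $w$ changes $Y(i)$ by $(m-w)\sigma(w,m)$. If this is the working arm of $i$, the change is $-(h-m)\sigma(m,h)$. Otherwise $w\le m_0$, and the change is at least $(m-m_0)\sigma(m_0,m)$. In particular, $Y(d)$ stays positive.

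Suppose (L1) fails for the actual warm-up. Then some worker $j$ has $Y(j)\le0$. Fix a player $i\ne j$. We claim that every restored one raises $\Phi_i$ by at least $\theta$.

On arm $a_j$, the increase is $\sigma(l_i,m)-\sigma(m,h)\ge\theta$. On any other arm we use $m-l_i\ge m-m_0\ge h-m$. The second term of $\Phi_i$ rises by at least $\sigma(m_0,m)$, and the first falls by at most $\sigma(m,h)$. This proves the claim.

At least one reward is restored, so $\Phi_i>\theta-18>1$. Since $Y(j)\le0$, we also get $Y(i)>0$. Thus (L2) holds. ∎

**Lemma 8.** *If the program does not halt, then $d$ is never selected, on any reward sequence. Hence $p_{\rm fail}=0$.*

*Proof.* Suppose $d$ is first selected in round $t$. Then $a_d$ was not played earlier in the main stage. The schedule contains no idle transition, so no idle arm is played in the main stage while the history is quiet.

If the history at round $t$ is quiet, Lemma 5 gives $X(d)\ge1>X(j)$, a contradiction. Otherwise the history became locked by Lemma 7, and Lemma 6 gives a contradiction. Since $d$ is the only decoy, Lemma 1 yields $p_{\rm fail}=0$. ∎

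### C.5 Failure: halting releases the decoy

A warm-up is *good* if the number of ones on each pattern arm attains the minimum in (C.2), and all its other rewards are zero. This has positive probability. Put
$$n_0=\big\lceil\xi(d)+H+3+(N+\gamma^{-2})/u\big\rceil.$$

**Lemma 9.** *If the program halts after $T$ transitions, then*
$$p_{\rm fail}\ \ge\ \Pr[\text{good warm-up}]\cdot(1-\varphi(b))^{4T}\,(1-\varphi(\nu))^{n_0}\,(1-e^{-8}).$$

*Proof.* Consider three events.

- The warm-up is good.
- The tape entries that the first $4T+n_0$ scheduled workers would read are all zero.
- On the tape of $a_d$ after the warm-up, all partial sums of $\ell(\mu,r)-\ell(\mu+2\gamma,r)$ exceed $-\gamma^{-2}$.

They concern disjoint tape entries, so they are independent. The second has probability $(1-\varphi(b))^{4T}(1-\varphi(\nu))^{n_0}$. In the third, the summands lie in $[-1,1]$ by (C.4), and have mean at least $4\gamma^2$ by (2.1). So it has probability at least $1-e^{-8}$ by (A.1).

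Assume all three events. We show by induction that the history stays quiet and that $a^*$ is never played in the main stage. Suppose this holds so far.

Guards start at nonnegative heights by (G), and their heights never decrease along a quiet history. So Lemma 5 shows that no safe function is selected. The truth is not selected either. It differs from $d$ only on $a^*$, where $d$ fits the warm-up zeros strictly better. Hence $a^*$ is not played next.

Once $n_0$ idle arms have been played in the main stage,
$$X(d)\le\xi(d)+1+\frac{N+\gamma^{-2}}u-(b-\nu)\,n_0<-H-1,$$
so no worker can be selected. Any worker selected is therefore among the first $4T+n_0$ of the schedule, and its reward is zero. This completes the induction. ∎

### C.6 Choice of parameters

Take $\varepsilon=\gamma=\varepsilon_0$ and $\nu=1$. On every arm other than the pattern arms, distinct values then differ by at least an absolute constant. Let $\Gamma_0$ be the smaller of this constant and $\mu/12$, and let $C=2/\mu$. To cover both losses, use the smaller $\Gamma_0$ and the larger $C$.

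Let $\Gamma\le\Gamma_0$ and put $c_\pm=c\pm\Gamma$. The instance then has gap at least $\Gamma$. Condition (C.2) says that no multiple of $1/N$ lies in $[y(c_-,c),\,y(c,c_+)]$. It remains to choose $c$.

If $3N\Gamma\le1$, take $c=2\Gamma$. Every number $k/N$ is zero or at least $c_+$, so (C.2) holds.

Otherwise $1/N<3\Gamma\le\mu/4$, and we can choose $c=(k+\frac12)/N\in[\mu/2,3\mu/4]$ with $k$ an integer. Every multiple of $1/N$ is at distance at least $1/(2N)$ from $c$.

For the square loss, the interval is $[c-\Gamma/2,\,c+\Gamma/2]$. So (C.2) holds when $N<1/\Gamma$.

For the log loss, $\omega$ decreases on $(0,\frac12)$. Hence $y(c,c_+)\le c+\Gamma/2$, and
$$c-y(c_-,c)\ \le\ \frac\Gamma2\cdot\frac{\omega(c-\Gamma)}{\omega(c)}\ \le\ \frac\Gamma2\cdot\frac c{c-\Gamma}\ =\ \frac1{2(1/\Gamma-1/c)}.$$
Since $1/c\le C$, condition (C.2) holds when $N<1/\Gamma-C$.

The instance is computable from the program. By Lemmas 8 and 9, the algorithm fails if and only if the program halts. No step depends on the tie-breaking order. This proves Theorem 2(b). ∎

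## D The failure probability: Proof of Theorem 3

**Part (a).** Given such a $\psi$, compute $p_{\rm fail}$ to accuracy $\psi(n)/3$ using Lemma 1. This decides whether $p_{\rm fail}>0$, contradicting Theorem 2(b).

**Part (b), hardness.** Fix a polynomial-space Turing machine with a binary tape and an input of length $n$. Use one register per tape cell, and record the head position in the state. In polynomial time we obtain a counter program that halts within $T=2^{{\rm poly}(n)}$ transitions if the machine accepts, and runs forever otherwise.

Apply Appendix C with $N=1$, $\gamma=\varepsilon^2$ and $(c_-,c,c_+)=(\varepsilon,2\varepsilon,3\varepsilon)$. On a reward $0$, the value $c_-$ beats $c$ by $\Theta(u)$, and $c_+$ loses to $c$ by $\Theta(u)$. On a reward $1$, the value $c_+$ beats $c$ by $\Theta(u/\varepsilon)$.

For small $\varepsilon$, the minimum in (C.2) is thus attained at $k=0$, and $\kappa/u=\Theta(1)$. The good warm-up is the all-zero one. Also $\xi(d)=6$ and $|W(d)|\le4b$. So $E$, $J$ and $K$ can be bounded by a polynomial in $n$, uniformly in $\varepsilon$ and $\nu$.

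Keep only the two guards with constant patterns. Property (G) still holds once $\varepsilon J$ is below an absolute constant. Indeed, if all pattern rewards are zero, the all-$c_-$ guard is the best one and has advantage exactly $J\kappa$. Otherwise the all-$c_+$ guard has advantage at least $\Omega(u/\varepsilon)-O(Ju)\ge J\kappa$. The set of patterns enters the proofs only through (G), so Lemmas 8 and 9 remain valid. The class now has polynomial size.

All means are $O(\varepsilon)$. Choose $\varepsilon=2^{-{\rm poly}(n)}$ small enough for the previous paragraph, and so that $(K+4T)\max_af^*(a)\le0.001$. Then $n_0\le2^{{\rm poly}(n)}$, and $n_0$ does not depend on $\nu$. Choose $\nu$ with
$$\varphi(\nu)=2^{-{\rm poly}(n)}\le\min\{\varepsilon,\ 0.001/n_0\}.$$

All entries of the table, including the rounded offsets, have polynomially many bits and are computable in polynomial time. If the machine rejects, Lemma 8 gives $p_{\rm fail}=0$. If it accepts, Lemma 9 gives $p_{\rm fail}\ge1-0.002-e^{-8}>0.99$.

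**Part (b), membership.** By Lemma 1, there is an explicit round $t$, at most exponential in the input length, with $|\Pr[a_t\ne a^*]-p_{\rm fail}|\le0.01$. Simulate the algorithm up to this round, storing only the numbers of zeros and ones on each arm. Rewards can be sampled to exponentially small error with polynomially many random bits each.

Square losses can be compared in polynomial time. Comparing likelihoods amounts to comparing products of exponentially many integers of polynomial length. This takes polynomial space, since iterated multiplication can be done in space polylogarithmic in its input length.

We obtain a bounded-error randomized algorithm that uses polynomial space and exponential time. Such algorithms can be simulated deterministically in polynomial space. ∎
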